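# Unknown Layer-Wise Gradient Variance Costs as Much as a Linear Warmup

Claude

*Autonomous unpublished manuscript*

## Abstract

The learning rate that a layer tolerates depends on its gradient variance factor $M_k$. Huo, Gu and Huang conjectured that warmup compensates for these factors, and proposed to remove warmup by estimating them during training. We determine the worst-case cost of not knowing them. We consider smooth non-convex objectives and methods that see only gradients, and we weight each layer's squared gradient by its admissible learning rate. With known factors and purely multiplicative noise, $T$ rounds of batch size $B$ give error $O(1/T)$. We propose a method that is told nothing about the factors and has error $\tilde O(1/T+T_0/T^2)$, where $T_0=\sum_k(M_k/B)^2$, once $T$ exceeds $\max_kM_k/B$ by a polylogarithmic factor. We also prove a lower bound for all randomized methods. For $K\ge2$ layers, factors at most $M$ and no additive noise, these results give the minimax rate for every $T$ and $B$, up to logarithms. It equals the guarantee of perfectly tuned SGD slowed down by a linear warmup of $K(M/B)^2$ rounds.

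## 1. Introduction

Large batches shorten the training of deep networks by spreading each step over many devices. The usual recipe scales the learning rate with the batch size, reaches that rate through a linear warmup [10], and adjusts it layer by layer [20]. Gradient variance explains how far the scaling can go [17, 19]. The role of warmup is less clear.

Huo, Gu and Huang [12] gave each layer its own variance factor $M_k$ and required the learning rate of layer $k$ to scale at most like $\min\{1,B/M_k\}$. They suggested that warmup imitates the factor $1/M_k$. Their optimizer CLARS estimates this factor from per-example gradients and uses no warmup. They also asked whether there is an optimal warmup that needs no tuning. Their analysis takes the factors as given, which leaves three questions:

- **(I)** Can a method that does not know the factors match one that does?
- **(II)** If so, after how many rounds?
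- **(III)** What is the best rate until then?

Earlier results do not answer these questions. AdaGrad adapts to affine variance [2, 9, 18], but its guarantees use one factor for the whole model, so every layer pays for the noisiest one. Online learning of per-coordinate rates has been analyzed for bounded stochastic gradients [22]. Work on tuning-free optimization and its limits [3, 7, 13, 21] concerns a few global parameters. Recent theories of warmup [1, 16] rest on curvature that changes with the loss. Here the curvature bound is fixed and known.

Our main contributions are as follows. All concern smooth objectives and the weighted gradient norm (2).

1. We propose Audited Layer-wise Rate Scaling (ALRS). It is given the smoothness constant, the initial gap and the additive noise level, but nothing about the $M_k$. Once $T$ exceeds $\max_kM_k/B$ by a polylogarithmic factor, it matches tuned SGD up to logarithms and an extra term of order $\sum_k(M_k/B)^2/T^2$.
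2. We prove a lower bound for every randomized method that queries per-example gradients. It holds for finite sums with $K\ge2$ layers. If the depth is at least logarithmic in the number of queries, it also holds for the best point ever queried.
3. Without additive noise, we obtain the minimax rate up to logarithms. It has the form of the guarantee for gradual warmup: start at the rate that is safe for the noisiest possible layer, and increase linearly for $K(M/B)^2$ rounds.

## 2. Preliminaries and Challenges

**Gradient-Based Methods:** We minimize $f(w)=\frac1n\sum_{i=1}^nf_i(w)$, where each $f_i$ is differentiable and $w$ is split into $K$ layers. The gradient with respect to layer $k$ is $\nabla_k$, and all norms are Euclidean. In each of $T$ *rounds*, a method chooses a point $w$ and receives $\nabla f_i(w)$ for $B$ independent uniform indices $i$. It then outputs a point $\hat w$. SGD, Adam, LARS and CLARS all have this form.

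**Assumption 1 (Lipschitz Continuous Gradient).** The gradient of $f$ is $L$-Lipschitz, and the initial point satisfies $f(w_0)-\inf f\le\Delta$, where $L,\Delta>0$.

**Assumption 2 (Layer-Wise Bounded Variance [12]).** For every $k$ and $w$,
$$\mathbb E_i\|\nabla_kf_i(w)-\nabla_kf(w)\|^2\le M_k\|\nabla_kf(w)\|^2+\sigma^2.\tag{1}$$

**Layer-Wise Learning Rate Scaling:** Put $m_k=M_k/B$. The admissible learning rate of layer $k$ is $1/(L(1+m_k))$. As in [12], we weight the layers in proportion to their learning rates:
$$G(w)=\sum_{k=1}^K\frac{\|\nabla_kf(w)\|^2}{1+m_k}.\tag{2}$$
A bound on $G$ says that each layer converges at a speed set by its own noise.

**Conventional Analysis:** When the factors are known, the usual descent argument gives the following.

**Theorem 1 (Known Factors).** Under Assumptions 1 and 2, run mini-batch SGD with rate $\eta_t/(L(1+m_k))$ for layer $k$ in round $t$, where $0<\eta_t\le1$. Let $\hat w$ be the point queried in round $t$ with probability proportional to $\eta_t$. Then
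$$\mathbb E\,G(\hat w)\le\frac{2L\Delta+(K\sigma^2/B)\sum_t\eta_t^2}{\sum_t\eta_t}.\tag{3}$$

The best constant $\eta_t$ gives $O\big(L\Delta/T+\sigma\sqrt{KL\Delta/(BT)}\big)$, however large the factors are. This result has two weaknesses. (I) It needs $K$ numbers, each of which is a supremum over all points. (II) It shows no reason for a warmup: when $\sigma=0$, the choice $\eta_t\equiv1$ is best.

## 3. Audited Layer-Wise Rate Scaling and Convergence Analysis

### 3.1 Audited Layer-Wise Rate Scaling

We describe the method for $L=1$. In general, divide $f_i$, $\Delta$ and $\sigma$ by $L$. Fix a failure probability $\delta\in(0,1)$ and put $\lambda=\lceil8\ln(4KT/\delta)\rceil$.

The method stores one gradient estimate $g^j$ for each *level* $j=0,\dots,J$, together with the point $x^j$ where it was computed. Each layer has a counter $h_k$, the lowest level at which that layer is still trusted. Given the current point $w$, an integer $b$ and a tolerance $\nu$, there are two operations.

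**Refresh($j$).** Set $x^j=w$. Spend $\lambda2^jb$ rounds at $w$ and form $\lambda$ averages of $2^jb$ rounds each. Separately for each layer $k$, let $g^j_k$ be the average that is the center of the smallest ball containing more than half of the averages.

**Test($i$).** For each layer with $h_k\le i$, check whether
$$\|g^i_k-g^j_k\|\le\tfrac18\big(\|g^i_k\|+\nu\big)+2\|w-x^j\|\quad\text{for all }j>i.\tag{4}$$
If (4) fails, set $h_k=i+1$.

We write $g_A$ for the vector $g$ with the layers outside $A$ set to zero.

> **Algorithm 1: Audited Layer-Wise Rate Scaling**
>
> **Require:** $w_0,T,B,\Delta,\sigma,\delta$.
>
> Put $U=T/(16\lambda^3)$ and $b_0=\big\lceil1+32\sigma\sqrt{KU/(B\Delta)}\big\rceil$.
>
> For $b=b_0,2b_0,4b_0,\dots$ with $b\le U$, perform the following *run*. Abandon it if it would exceed $T/\lambda$ rounds.
>
> 1. **Initialize.** Put $\varepsilon^2=16b\Delta/U$, $\nu=\varepsilon/\sqrt K$, $J=\lfloor\log_2(U/b)\rfloor$, $w=w_0$ and all $h_k=0$. Refresh levels $0,\dots,J$.
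> 2. **Search.** For $i=0,\dots,J$: call Refresh($i$) and Test($i$), put $A=\{k:h_k\le i\}$, and go to line 3 if $\|g^i_A\|^2>2^i\varepsilon^2$. If this never happens, **output $w$ and stop**.
> 3. **Audit.** Draw $I\in\{i,\dots,J\}$ with $\Pr(I\ge j)=2^{i-j}$ for $i\le j\le J$. Refresh levels $i+1,\dots,I$ and call Test($i$). The set $A$ is not changed.
> 4. **Step.** Set $w\leftarrow w-\frac12\,2^{i/2}\varepsilon\,g^i_A/\|g^i_A\|$. Refresh levels $0,\dots,i$ and go to line 2.
>
> If no run produces an output, output $w_0$.

Several ingredients are borrowed. Refresh is the median selection of Nemirovski and Yudin, as presented in [11]. Comparing an estimate with all more conservative ones is Lepski's method [14]. Enlarging a batch until the signal is visible follows [5], and geometrically distributed levels come from randomized multilevel Monte Carlo [15]. Here the random levels serve to expose unreliable layers, and their stale estimates limit the harm done before exposure.

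### 3.2 Convergence Guarantee

**Difficulties of Convergence Analysis:** (I) The variance of a layer may come from rare examples, so the layer can look noiseless while it points uphill. (II) Each uphill move must later be repaid by the other layers.

The audits expose a misleading layer after about $m_k/b$ steps of length $\varepsilon$. Meanwhile, test (4) keeps its excess gradient error below about $m_k\varepsilon/b$. Its total harm is therefore about $(m_k\varepsilon/b)^2$, which is the source of the sum of squares below.

**Theorem 2 (Convergence of ALRS).** Under Assumptions 1 and 2, let $T_0=\sum_{k=1}^K(M_k/B)^2$. Algorithm 1 uses at most $T$ rounds. As long as $T\ge2^{19}\lambda^3\max_kM_k/B$, with probability at least $1-\delta$ its output satisfies
$$G(\hat w)\le C\left(\lambda^4\frac{L\Delta}{T}+\lambda^{5/2}\sigma\sqrt{\frac{KL\Delta}{BT}}+\lambda^{10}\frac{L\Delta\,T_0}{T^2}\right),$$
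where $C$ is an absolute constant.

Up to logarithms, the first two terms are the tuned rate, and the third is dominated once $T\ge T_0$.

### 3.3 Lower Bound for Gradient-Based Methods

The next result allows more than the model of Section 2. A method may choose both the example and the point of each query, and may query an example repeatedly.

**Theorem 3 (Lower Bound).** There is an absolute constant $c>0$ with the following property. Let $K\ge2$, $Q\ge1$, $M,L,\Delta>0$ and $\Lambda=\lceil\log_2(64Q)\rceil$. Consider any randomized method that makes at most $Q$ adaptive queries $(i,w)\mapsto\nabla f_i(w)$. There is a problem satisfying Assumptions 1 and 2, with $\sigma=0$ and all $M_k\in\{0,M\}$, on which
$$G(\hat w)\ \ge\sum_{k:\,M_k=0}\|\nabla_kf(\hat w)\|^2\ \ge\ \frac{cL\Delta}{\Lambda^4}\min\left\{1,\ \frac MQ,\ \frac{KM^2}{Q^2}\right\}\tag{5}$$
with probability at least $2/5$. If $K\ge2\Lambda$, then with probability at least $2/3$, (5) holds at the output and at all queried points simultaneously.

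The error in (5) lies in layers whose gradients are exact. The last statement covers restarts and grid searches within the query budget, even if their best iterate is selected for free.

To combine the bounds, consider problems of any layer widths with $\sigma=0$ and $\max_kM_k\le M$. Let $\mathcal R(T)$ be the infimum of the errors $G(\hat w)$ that a $T$-round method can guarantee with probability $2/3$ on all of them. The method knows $L$, $\Delta$ and $M$.

**Corollary 1 (The Minimax Rate Is That of a Linear Warmup).** Let $K\ge2$ and $m=M/B>0$. Up to factors polylogarithmic in $KBT$,
$$\mathcal R(T)\asymp L\Delta\left(\frac1T+\min\left\{1,\frac mT,\frac{Km^2}{T^2}\right\}\right)\asymp\frac{L\Delta}{1+\sum_{t=1}^T\eta_t},$$
where
$$\eta_t=\min\left\{1,\ \frac1{1+m}+\frac{t}{Km^2}\right\}.\tag{6}$$

### 3.4 Discussions About Warmup

We take $\sigma=0$ and $m\ge1$, and ignore logarithms.

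**Shape of the Warmup.** Compare Corollary 1 with (3). Not knowing the factors costs the same as knowing them and being forced to use schedule (6).

| Rounds | $\mathcal R(T)/(L\Delta)$ | Attained by |
|---|---|---|
| $T\le m$ | $1$ | the initial point |
| $m\le T\le Km$ | $m/T$ | SGD with one conservative rate |
| $Km\le T\le Km^2$ | $Km^2/T^2$ | ALRS |
| $T\ge Km^2$ | $1/T$ | ALRS |

This is an equality of rates. We do not claim that a warmup schedule alone lets SGD adapt to unknown factors.

**Length of the Warmup.** At a fixed point, about $m$ rounds estimate the gradients of all layers to constant relative accuracy. One might expect the tuned rate to be available after that time. In fact it takes $Km^2$ rounds. In the hard problem, the noise is confined to thin regions that must be found, and the noisy layers can only be found one group after another.

**Large Batches.** The error is worse than the tuned rate by a factor $1+\min\{T,m,Km^2/T\}$. This penalty disappears when $B\ge M\sqrt{K/T}$, which gives a precise sense in which large batches need no warmup. Where the penalty is large, no statistic of per-example gradients removes it, including the one used by CLARS.

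**Scope.** These are worst-case results. Theorem 3 does not cover methods that read loss values. It assumes smoothness only of the average $f$, as does [12]. The constants of ALRS are not optimized, and we make no empirical claim for it.

## 4. Conclusion

We determined, up to logarithms, the cost of unknown layer-wise variance factors for gradient-based methods on smooth non-convex problems with multiplicative noise. In the learning-rate-weighted gradient norm, the cost is that of a linear warmup of $K(M/B)^2$ rounds. ALRS reaches the tuned rate after about $\sum_k(M_k/B)^2$ rounds without being told this number. This gives a rigorous worst-case form to the link between warmup and gradient variance proposed in [12].

## Appendix A. Analysis of Layer-Wise Rate Scaling

**Proof of Theorem 1.** Let $\gamma_k=\eta_t/(L(1+m_k))$. Smoothness and (1) give, for one step from $w$ to $w^+$,
$$\begin{aligned}\mathbb Ef(w^+)-f(w)&\le\sum_k\Big[-\gamma_k\|\nabla_kf\|^2+\frac{L\gamma_k^2}2\Big((1+m_k)\|\nabla_kf\|^2+\frac{\sigma^2}B\Big)\Big]\\&\le-\frac{\eta_t}{2L}G(w)+\frac{\eta_t^2K\sigma^2}{2LB}.\end{aligned}$$
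Summing over $t$ proves (3). ∎

In the rest of this appendix, $L=1$ and the hypotheses of Theorem 2 hold. There are at most $1+\log_2T\le\lambda$ runs, so the budget is respected. Also $J+1\le\lambda$. For a run with parameter $b$, define
$$j_k=\min\{j\ge0:\ 2^jb\ge2^{14}m_k\}.$$
Since $2^Jb>U/2\ge2^{14}m_k$, we have $j_k\le J$. If $j_k\ge1$, then $2^{j_k}<2^{15}m_k/b$.

An *iteration* is one pass through lines 2–4. Its *level* is the $i$ selected in line 2, and its *weight* is $2^i$. A layer $k\in A$ is *misleading* in an iteration if, at the end of line 2,
$$\|g_k^i-\nabla_kf(w)\|>\tfrac14(\|g_k^i\|+\nu).$$
This is determined before $I$ is drawn.

**Lemma 1.** With probability at least $1-\delta$, the following hold in all runs.

(a) Every estimate of level $j\ge j_k$ satisfies $\|g_k^j-\nabla_kf(x^j)\|\le\frac1{20}(\|\nabla_kf(x^j)\|+\nu)$.

(b) For each $j\le J$, any stretch of consecutive iterations that all have $I<j$ has total weight at most $\lambda2^j$.

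(c) Suppose that, in a stretch of consecutive iterations, all those in which $k$ is misleading have $I<j_k$. Then those iterations have total weight at most $\lambda2^{j_k}$.

(d) Over the iterations completed at any time, $\sum2^I\le2\lambda\sum2^i+\lambda2^J$.

*Proof.* (a) Put $r=2\big((m_k\|\nabla_kf(x^j)\|^2+\sigma^2/B)/(2^jb)\big)^{1/2}$. By Chebyshev's inequality, each average is within $r$ of $\nabla_kf(x^j)$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them are, except with probability $e^{-\lambda/8}$. The selected ball then has radius at most $2r$ and contains one of these averages. So the error is at most $3r$. This implies (a), because $2^jb\ge2^{14}m_k$, $b\nu^2\ge2^{14}\sigma^2/B$ and $6/2^7\le1/20$.

(b), (c) Suppose events $E_t$ have conditional probabilities $p_t$. From any fixed starting time, $\prod_t\mathbf 1(E_t^c)e^{p_t}$ is a nonnegative supermartingale. Hence the probability that $\sum p_t$ exceeds $\lambda$ along a stretch in which no $E_t$ occurs is at most $e^{-\lambda}$. For (b), use the events $\{I\ge j\}$. For (c), use $\{k\text{ is misleading and }I\ge j_k\}$. In both cases condition on the history just before $I$ is drawn.

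(d) The variable $X=2^{I-J}$ lies in $[0,1]$ and has conditional mean at most $\lambda2^{i-J}$. Since $e^X\le1+2X$, the process $\exp\sum(X-2\lambda2^{i-J})$ is a supermartingale. It ever exceeds $e^\lambda$ with probability at most $e^{-\lambda}$.

There are at most $T$ estimates and $T$ starting times in all. The total failure probability is at most
$$KTe^{-\lambda/8}+\big(T(K+\lambda)+\lambda\big)e^{-\lambda}\le4KTe^{-\lambda/8}\le\delta.\qquad∎$$

From now on we work on the event of Lemma 1.

**Lemma 2.** Consider a call of Test($i$) and a layer $k$.

(a) If $i\ge j_k$, then (4) holds and $k$ is not misleading. Consequently, $h_k\le j_k$ at all times.

(b) If $i<j_k$ and (4) holds, then
$$\|g_k^i-\nabla_kf(w)\|\le\tfrac14(\|g_k^i\|+\nu)+4\|w-x^{j_k}\|.$$

*Proof.* At every call, $x^i=w$. Put
$$N=\|g_k^i\|+\nu,\qquad N^*=\|\nabla_kf(w)\|+\nu,\qquad E=\|g_k^i-\nabla_kf(w)\|,\qquad d_j=\|w-x^j\|.$$
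Then $N^*\le N+E$. For $j\ge j_k$, Lemma 1(a) and smoothness give
$$\|g_k^j-\nabla_kf(w)\|\le\tfrac1{20}N^*+\tfrac{21}{20}d_j.\tag{7}$$

If $i\ge j_k$, then $E\le N^*/20$, so $N^*\le\frac{20}{19}N$ and $E\le N/19$. By (7), $\|g_k^i-g_k^j\|\le\frac2{19}N+\frac{21}{20}d_j$ for $j>i$. This proves (a).

In case (b), use (4) and (7) with $j=j_k$ to get
$$E\le\tfrac18N+2d_j+\tfrac1{20}(N+E)+\tfrac{21}{20}d_j.$$
Rearranging gives $E\le\frac7{38}N+\frac{61}{19}d_j$. ∎

**Lemma 3.** At any time in a run, the total weight $W$ of the completed iterations satisfies
$$W\le8\Delta/\varepsilon^2+2^{35}\lambda^3T_0/b^2.$$

*Proof.* We bound how stale an estimate can be, then how long a layer can mislead, and then the decrease of $f$.

*Staleness.* Consider the end of line 2 in an iteration of level $i<j$. Level $j$ was last refreshed in line 1, in line 4, or in the audit of an iteration of level below $j$. All later completed iterations had $I<j$, so their total weight is at most $\lambda2^j$. In the audit case, there is one further step, of weight below $2^j$. A step has length at most $\varepsilon/2$ times its weight. Therefore
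$$\|w-x^j\|\le(\lambda+1)2^j\varepsilon/2\le\lambda2^j\varepsilon.\tag{8}$$

*Misleading iterations.* If $k$ is misleading, then $h_k\le i<j_k$ by Lemma 2(a). If also $I\ge j_k$, the audit sets $x^{j_k}=w$. By Lemma 2(b), the test then fails and $h_k$ increases. After $j_k$ such increases, layer $k$ cannot mislead again. Its misleading iterations thus split into at most $j_k$ groups, in each of which only the last can have $I\ge j_k$. By Lemma 1(c), their total weight is at most
$$j_k(\lambda+1)2^{j_k}\le2\lambda^22^{j_k}.\tag{9}$$

*Descent.* Write $g=g_A^i$ and $r=\frac122^{i/2}\varepsilon$, so $\|g\|>2r\ge\varepsilon$. Every layer in $A$ passed the test in line 2. By Lemma 2(b) and (8),
$$\|g_k-\nabla_kf(w)\|\le\tfrac14(\|g_k\|+\nu)+4\lambda2^{j_k}\varepsilon\cdot\mathbf 1(k\text{ misleading})\qquad(k\in A).$$
Also $\sum_k\|g_k\|\nu\le\varepsilon\|g\|\le\|g\|^2$. Smoothness now gives
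$$\begin{aligned}f(w^+)-f(w)&\le-\tfrac12r\|g\|+\tfrac12r^2+4r\lambda\varepsilon\sum_{k\text{ misleading}}2^{j_k}\\&\le2^i\varepsilon^2\Big(-\tfrac18+2\lambda\sum_{k\text{ misleading}}2^{j_k}\Big).\end{aligned}$$
Summing over the iterations and using (9),
$$\frac{W\varepsilon^2}8\le\Delta+4\lambda^3\varepsilon^2\sum_{k:\,j_k\ge1}4^{j_k}\le\Delta+2^{32}\lambda^3\varepsilon^2\frac{T_0}{b^2}.\qquad∎$$

**Proof of Theorem 2.** Suppose a run outputs $w$. Since $h_k\le j_k$, its last search shows that $\sum_{k:j_k=i}\|g_k^i\|^2\le2^i\varepsilon^2$ for every $i$. Lemma 1(a) gives $\|\nabla_kf(w)\|^2\le2\|g_k^{j_k}\|^2+\nu^2$. Hence
$$\sum_k2^{-j_k}\|\nabla_kf(w)\|^2\le3\lambda\varepsilon^2.$$
Because $2^{j_k}\le2^{15}(1+m_k)$,
$$G(w)\le2^{17}\lambda\varepsilon^2=2^{21}\lambda b\Delta/U.\tag{10}$$

Put $b^*=\max\{b_0,\,2^{36}\lambda^3T_0/U\}$. In a run with $b\ge b^*$, Lemma 3 gives $bW\le U$. An iteration costs at most $4\lambda b2^I$ rounds. Line 1 and one unfinished iteration together cost at most $6\lambda U$. By Lemma 1(d), the run never needs more than
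$$8\lambda^2bW+4\lambda^2U+6\lambda U<16\lambda^2U=T/\lambda$$
rounds. It is therefore not abandoned, and it produces an output.

It follows that any output of a run has $b\le2b^*$. If no run produces an output, then $U<2b^*$, and $G(w_0)\le\|\nabla f(w_0)\|^2\le2\Delta\le4b^*\Delta/U$. With (10), both cases give $G(\hat w)=O(\lambda b^*\Delta/U)$. Substituting $b^*$ and $U$ and restoring $L$ completes the proof. ∎

## Appendix B. Analysis of the Lower Bound

The hard problem consists of pairs of layers, one clean and one noisy. Both appear to descend a slope without end. A staircase in the noisy layer keeps the objective bounded below. Its steps are thin, and at a typical point at most two examples feel them. Groups of pairs are linked so that they must be solved in order. Linking through hidden random directions follows [6], and hiding a gradient in rare examples follows [4].

**Parameters.** Let $n=\max\{1,\lfloor M/72\rfloor\}$, so $n\ge M/144$, and let $d=24\Lambda$. There are $R$ *stages* with $q$ pairs each:

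- If $K\ge2\Lambda$, take $q=\Lambda$ and $R=\min\{\lfloor K/(2\Lambda)\rfloor,\lceil Q/n\rceil\}$.
- Otherwise, take $q=R=1$.

Put $\ell=256\Lambda\max\{1,Q/(Rn)\}$ and $\omega=18q$. Each of the $2qR$ layers used has variables $(x_k,y_k)\in\mathbb R^d\times\mathbb R^d$. The remaining layers do not enter the objective. The initial point is $0$.

Stage $r$ has the following independent, uniformly distributed parameters:

- a unit vector $v_r\in\mathbb R^d$;
- a choice of the clean layer in each pair;
- shifts $\xi_r\in[2\ell^2,3\ell^2]$, $\zeta_r\in[0,2\pi]^d$ and $\vartheta_r\in[0,1]$.

We call the choices and shifts the *secret* of the stage. A pair is written $(k,k')$, with $k$ clean and $k'$ noisy.

**Scalar functions.** Define the following.

- $\psi(t)=\int_0^t\min\{1,\max\{0,u\}\}\,du$.
- $\chi(t)=3t^2-2t^3$ on $[0,1]$, with $\chi=0$ below $0$ and $\chi=1$ above $1$.
- $\mu(a,a')=-\omega\ln(e^{-a/\omega}+e^{-a'/\omega})$, which is at most $\min\{a,a'\}$.
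- The staircase $H$ has $H(0)=0$ and $H'(t)=\sum_{j\ge0}\max\{0,\ell-|t-j\ell^2-\ell|\}$.

Each step of $H$ has width $2\ell$ and height $\ell^2$. Thus
$$0\le H'\le\ell,\qquad|H''|\le1,\qquad H(t)\ge t-\ell^2,\qquad\operatorname{dist}(H(t),\ell^2\mathbb Z)=\tfrac12H'(t)^2.\tag{11}$$

**Objective.** Let $\rho(x)=\sqrt{1+\|x\|^2}$ and
$$c_r(x)=\langle v_r,x\rangle-\tfrac12\rho(x),\qquad\phi_r(y)=\frac\ell{\sqrt d}\sum_{a=1}^d\sin\Big(\frac{y_a}\ell+\zeta_{r,a}\Big).$$
The function $c_r$ is concave, with $\frac12\le\|\nabla c_r\|\le\frac32$ and $\|\nabla^2c_r\|\le1/(2\rho)$. Also $|\phi_r|\le\ell^2$, $\|\nabla\phi_r\|\le1$ and $\|\nabla^2\phi_r\|\le1/\ell$. For a layer $k$ of stage $r$, put
$$z_k=\psi(c_r(x_k)),\qquad t_k=z_k+\phi_r(y_k)-\xi_r.$$
Set $\tau_1=6$ and $\tau_{r+1}=6\prod_{(k,k')}\chi\big((z_k-z_{k'})/\omega\big)$, where the product is over the pairs of stage $r$. The objective is $f=\sum_{r=1}^RF_r$, where
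$$F_r=\sum_{k}\rho(x_k-\tau_rv_r)-20\sum_{(k,k')}\mu(z_k,z_{k'})+20\sum_{k'}H(t_{k'}).\tag{12}$$
The three sums run over all layers, all pairs and all noisy layers of stage $r$, respectively.

**Examples.** For $n\ge2$, let $\beta_1,\dots,\beta_n$ be the $1$-periodic hat functions on the grid $\frac1n\mathbb Z$. For $n=1$, let $\beta_1\equiv1$. These functions are nonnegative and sum to one. Each has mean $1/n$ and is nonzero on at most a fraction $2/n$ of a period.

Let $p$ be $\ell^2$ divided by a large integer, fixed in Lemma 4. Put
$$S_{r,i}(h)=\int_0^h\big(n\beta_i(u/p+\vartheta_r)-1\big)\,du,\qquad\kappa_r(y)=\chi\big(8\|\nabla\phi_r(y)\|^2-1\big),$$
$$f_i=f+20\sum_{r}\sum_{k'\text{ in stage }r}\kappa_r(y_{k'})\,S_{r,i}(H(t_{k'})).\tag{13}$$
Since $\sum_iS_{r,i}=0$, the average of the $f_i$ is $f$.

**Lemma 4.** The gradient of $f$ is $L_0$-Lipschitz for an absolute constant $L_0$, and $f(0)-\inf f\le101qR\ell^2$. For small enough $p$, Assumption 2 holds with $\sigma=0$, with $M_k=M$ for noisy layers and $M_k=0$ for all others.

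*Proof.* *Smoothness.* All the functions are $C^1$ and piecewise $C^2$, so it suffices to bound second derivatives on each piece. Each $z_k$ has bounded first and second derivatives, and so does each $\mu(z_k,z_{k'})$.

As a function of the $z$'s, $\tau_{r+1}$ has first partial derivatives at most $9/\omega=1/(2q)$ in absolute value, and second partial derivatives $O(q^{-2})$. Hence $\|\nabla\tau_{r+1}\|=O(q^{-1/2})$ and $\|\nabla^2\tau_{r+1}\|=O(1/q)$. The first sum in (12) therefore has Hessian norm at most
$$\big(1+\sqrt{2q}\,\|\nabla\tau_r\|\big)^2+2q\|\nabla^2\tau_r\|=O(1).$$

Where $t_{k'}\ge0$, we have $\rho(x_{k'})\ge c_r(x_{k'})\ge z_{k'}\ge\ell^2$. There $\psi''=0$, so $\|\nabla^2t_{k'}\|\le1/\ell$. Together with $\|\nabla t_{k'}\|\le2$ and (11), this bounds the Hessian of $H(t_{k'})$ by $5$.

Within each of the last two sums in (12), the terms use disjoint variables. Each variable occurs in at most two of the $F_r$. This proves smoothness.

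*Gap.* By (11), $H(t_{k'})\ge z_{k'}-5\ell^2\ge\mu(z_k,z_{k'})-5\ell^2$. So $f\ge-100qR\ell^2$. At the origin, all $z_k$ and $H(t_{k'})$ vanish, and $f(0)\le qR(2\sqrt{37}+20\omega\ln2)\le qR\ell^2$.

*Variance.* The difference $f_i-f$ depends only on noisy layers. Fix such a layer $k'$ and drop the stage index. Then
$$\nabla_{k'}(f_i-f)=20\big(\kappa\,S_i'H'\nabla t+S_i\nabla\kappa\big).$$
This vanishes if $n=1$ or $\|\nabla\phi\|^2\le1/8$, so suppose neither holds.

The function $S_i$ is $n$-Lipschitz, is bounded by $p$ in absolute value, and vanishes on $p\mathbb Z\supseteq\ell^2\mathbb Z$. By (11),
$$|S_i(H(t))|\le\min\{p,\ nH'(t)^2/2\}\le\sqrt{np}\,H'(t).$$
Since $\|\nabla\kappa\|\le24/\ell\le1$, any $p\le1/n$ gives $\|S_i\nabla\kappa\|\le H'$. Moreover, $\frac1n\sum_i(S_i')^2\le n\sum_i\beta_i^2\le n$. The variance is thus at most $400(H')^2(8n+2)\le3600n(H')^2$.

On the other hand, the gradient of $f$ in $y_{k'}$ is $20H'\nabla\phi$. So $\|\nabla_{k'}f\|^2\ge50(H')^2$, and (1) holds with factor $72n\le M$. ∎

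**Lemma 5.** If $\tau_{R+1}<6$ at $w$, then some clean layer has $\|\nabla_kf(w)\|^2\ge1/2$.

*Proof.* Let $r$ be the first stage with $\tau_{r+1}<6$. Then $\tau_r=6$, and some pair of stage $r$ has $z_k-z_{k'}<\omega$. For this pair, $\partial\mu/\partial z_k\ge1/(1+e)>1/4$. Write $x=x_k$. The gradient of $f$ in $x$ is
$$\nabla\rho(x-6v_r)-\alpha\,\psi'(c_r(x))\nabla c_r(x),\qquad\alpha=20\frac{\partial\mu}{\partial z_k}-\frac{\partial F_{r+1}}{\partial\tau_{r+1}}\frac{\partial\tau_{r+1}}{\partial z_k},$$
where $F_{R+1}=0$. The last product is at most $2q\cdot\frac1{2q}=1$ in absolute value, so $\alpha\ge4$.

If $c_r(x)\ge1$, then $\psi'=1$, and the gradient has norm at least $4\cdot\frac12-1=1$.

If $c_r(x)<1$, put $u=x-6v_r$. Since $c_r(6v_r)>5/2$ and $c_r$ is $\frac32$-Lipschitz, $\|u\|\ge1$. Concavity gives $\langle\nabla c_r(x),u\rangle\le c_r(x)-c_r(6v_r)<0$. The component of the gradient along $u/\|u\|$ is therefore at least $\|u\|/\rho(u)\ge1/\sqrt2$. ∎

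**Lemma 6.** Fix a method with at most $Q$ queries. If $K\ge2\Lambda$, then with probability at least $2/3$, $\tau_{R+1}=0$ at all queries and at the output. If $K<2\Lambda$, then with probability at least $2/5$, $\tau_{R+1}=0$ at the output.

*Proof.* Say that a query $(i,w)$ *exposes* stage $r$ if some noisy layer $k'$ of that stage satisfies
$$\|\nabla\phi_r(y_{k'})\|^2\le\tfrac14\qquad\text{or}\qquad H'(t_{k'})\,\beta_i\big(H(t_{k'})/p+\vartheta_r\big)\ne0.$$
If it does not, then $\kappa_r=1$ near each $y_{k'}$. The staircase terms of stage $r$ in (12) and (13) then have combined gradient $20n\beta_iH'\nabla t_{k'}=0$.

Fix $v_r$ and a query, and draw the secret of stage $r$. The quantity $\|\nabla\phi_r\|^2$ is an average of $d$ independent variables in $[0,1]$ with mean $1/2$. So the first condition has probability at most $e^{-d/8}$. Drawing $\xi_r$ and then $\vartheta_r$ shows that the second has probability at most $\frac2\ell\cdot\frac2n$. Finally, $\tau_{r+1}>0$ requires the clean layer to have the strictly larger $z$ in every pair. Hence
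$$\Pr(\text{exposure})\le\frac{4q}{n\ell}+qe^{-d/8},\qquad\Pr(\tau_{r+1}>0)\le2^{-q}.\tag{14}$$

*The case $K<2\Lambda$.* Here $q=R=1$. Until the first exposure, every answer is the gradient of the first two sums in (12), which do not depend on the secret. Run the method with these answers and apply (14). The probability that some query exposes the stage, or that $\tau_2>0$ at the output, is at most
$$Q\Big(\frac4{n\ell}+e^{-d/8}\Big)+\frac12\le\frac1{32}+\frac12<\frac35.$$

*The case $K\ge2\Lambda$.* Count the output as query $Q+1$. Let $f_i^{(r)}$ be obtained from $f_i$ by deleting the staircase terms of stage $r$, and replacing all terms of each later stage by $\sum_k\rho(x_k)$. This function depends only on $v_r$ and the parameters of earlier stages. Put $f_i^{(R+1)}=f_i$.

Consider a simulated oracle with a counter $r$, initially $1$. While $r\le R$, it increases the counter by one if the query exposes stage $r$ or has $\tau_{r+1}>0$. It then answers with $\nabla f_i^{(r)}(w)$, using the updated counter.

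Call a query *lucky* if $\langle v_s,x_k\rangle>\frac12\|x_k\|$ for some layer $k$ of a stage $s$ greater than the counter before the query.

The simulated answer to a query that is not lucky is correct. Indeed, let $r\le R$ be the counter before the query. In stages after $r$, all $z_k$ vanish near $w$. So their staircase terms vanish, their $\mu$ terms are constant, and $\tau_s=0$ near $w$ for $s\ge r+2$. This gives $\nabla f_i(w)=\nabla f_i^{(r+1)}(w)$. If the counter does not increase, then stage $r$ is not exposed and $\tau_{r+1}=0$. Since $\tau_{r+1}$ is nonnegative and differentiable, also $\nabla\tau_{r+1}=0$. This gives $\nabla f_i(w)=\nabla f_i^{(r)}(w)$.

The simulation does not use $v_s$ until the counter reaches $s$. A uniform unit vector has inner product above $1/2$ with a fixed unit vector with probability at most $e^{-d/8}$ [8, Lemma 2.2]. Since $R\le Q\le2^q/64$ and $d=24q$, a lucky query occurs with probability at most
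$$(Q+1)\,2qR\,e^{-d/8}\le1/100.$$

Now condition on the history up to the moment the counter reaches $r$. The secret of stage $r$ is still uniform. The queries that would follow if the counter stayed at $r$ do not depend on it. By (14), the counter advances within the next $t$ queries with probability at most $t\pi$, where
$$\pi=\frac{4q}{n\ell}+qe^{-d/8}+2^{-q}.$$

If the counter reaches $R+1$, at least $R/2$ stages took at most $2(Q+1)/R$ queries each. The expected number of such stages is at most $2(Q+1)\pi$. By Markov's inequality, the counter reaches $R+1$ with probability at most
$$\frac{8Q\pi}R\le\frac18+\frac1{100}+\frac18.$$

A query with $\tau_{R+1}>0$ has $z_k>0$ for some layer of stage $R$. So either it is lucky, or the counter is $R+1$ after it. The probabilities of these two events sum to less than $1/3$. Outside them, the real and simulated interactions coincide. ∎

**Proof of Theorem 3.** By averaging, some fixed choice of the parameters satisfies the conclusion of Lemma 6. Replace each $f_i(w)$ by
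$$\frac{a^2L_0}L\,f_i\Big(\frac{Lw}{aL_0}\Big),\qquad a^2=\frac{L\Delta}{101L_0qR\ell^2}.$$
By Lemma 4, Assumptions 1 and 2 hold. Gradients are multiplied by $a$. By Lemma 5, the clean layers have total squared gradient at least $a^2/2$ at the points covered by Lemma 6.

It remains to bound $qR\ell^2$. There are three cases.

- If $K\ge2\Lambda$ and $R=\lceil Q/n\rceil$, it is $O(\Lambda^3(1+Q/n))$.
- If $K\ge2\Lambda$ and $R<\lceil Q/n\rceil$, then $K/(4\Lambda)\le R<Q/n$, and it is $O(\Lambda^4Q^2/(Kn^2))$.
- If $K<2\Lambda$, it is $O(\Lambda^2(1+Q^2/n^2))=O(\Lambda^3(1+Q^2/(Kn^2)))$.

Since $n\ge M/144$, every case gives $qR\ell^2=O\big(\Lambda^4\max\{1,\,Q/M,\,Q^2/(KM^2)\}\big)$. This proves (5). ∎

**Proof of Corollary 1.** For the lower bound, Theorem 3 with $Q=BT$ gives the term containing the minimum. For the term $1/T$, we use [6, Theorem 2]. It states that, for every randomized method, some function satisfying Assumption 1 has gradient norm above $\epsilon$ at the first $\Omega(L\Delta/\epsilon^2)$ query points, with probability at least $1/2$. Place this function in one layer and take $n=1$.

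For the upper bound, use the best of three methods.

- The initial point has $G(w_0)\le2L\Delta$.
- Theorem 1 with $\eta_t\equiv1$ and every factor set to $M$ gives $\mathbb E\|\nabla f(\hat w)\|^2\le2L\Delta(1+m)/T$. Since $G\le\|\nabla f\|^2$, Markov's inequality gives error $6L\Delta(1+m)/T$ with probability $2/3$.
- Theorem 2 with $\delta=1/3$ gives error $\tilde O\big(L\Delta(1/T+Km^2/T^2)\big)$. If $T<2^{19}\lambda^3m$, the initial point already satisfies this bound.

Finally, schedule (6) is nonnegative, nondecreasing and concave in $t$. Hence $T\eta_T/2\le\sum_{t\le T}\eta_t\le T\eta_T$, where
$$T\eta_T=\min\Big\{T,\ \frac T{1+m}+\frac{T^2}{Km^2}\Big\}.$$
It follows that $1/(1+\sum_t\eta_t)$ equals $1/T+\min\{1,m/T,Km^2/T^2\}$ up to absolute constants. ∎
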